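# Non-Adaptive Sample Complexity Bounds for Constrained Markov Decision Processes: Stationary Policies at a Logarithmic Cost in the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted tabular Constrained Markov Decision Processes (CMDPs) with $d$ constraints, where the learner receives a fixed number of samples from each state-action pair. Let $S$ and $A$ be the numbers of states and actions, $H=1/(1-\gamma)$ the effective horizon, and $\zeta$ the Slater constant. Buckley, Papathanasiou and Spanopoulos (2025) obtain a mixture policy from $\tilde O(dSAH^3/\epsilon^2)$ samples under relaxed feasibility and from $\tilde O(d^3SAH^5/(\epsilon^2\zeta^2))$ samples under strict feasibility. In the same sampling model, we replace both $d$ and $d^3$ by $\min\{S,\log(d+1)\}$. Our algorithm returns a single stationary policy and does not need to know $\zeta$. We also prove matching lower bounds for every non-adaptive allocation of samples. This determines both minimax rates up to logarithmic factors that involve neither $d$ nor the failure probability.

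## 1 Introduction

A CMDP (Altman, 1999) asks for a policy that maximizes one expected return while keeping several others above given thresholds. There can be many constraints, for instance one for each resource, location or group of users.

When the dynamics are unknown, a basic protocol is to draw $N$ next states from every state-action pair and then compute a policy. This protocol is *non-adaptive*: the data can be collected in parallel, before the task is specified, and the learner cannot return to the pairs that turn out to matter. Buckley et al. (2025) analyze it and obtain bounds polynomial in $d$. They leave two questions open: whether a logarithmic dependence on $d$ is possible, and how hard it is to estimate the Slater constant that their algorithm takes as input.

Their output is a mixture, which draws one policy at time zero and follows it forever. A CMDP always has a stationary optimal policy, and one would like to learn a policy of that form. The usual conversion of a mixture uses the true probability of visiting each state, which cannot in general be estimated when $N$ is much smaller than $S$.

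Write $\Gamma=\min\{S,\log(d+1)\}+\log(1/\delta)$, where $\delta$ is the failure probability. Our contributions are the following.

- We give a primal-dual algorithm that returns a **stationary** policy from $\tilde O(\Gamma SAH^3/\epsilon^2)$ **non-adaptive** samples under relaxed feasibility, for every $\epsilon\in(0,H]$ (Theorem 3).
- Under strict feasibility, $\tilde O(\Gamma SAH^5/(\epsilon^2\zeta^2))$ samples suffice, **without knowledge of $\zeta$** (Theorem 4).
- Both rates, including the factor $\Gamma$, are **necessary** for every non-adaptive learner, even one that may return history-dependent policies (Theorem 5).

## 2 Related Work

Among model-free methods, Ding et al. (2020) analyze a natural policy gradient primal-dual scheme, and Bai et al. (2022) achieve zero constraint violation with several constraints. Liu et al. (2025) give a black-box framework that is near-optimal for tabular problems with one constraint.

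Model-based planning is minimax optimal for unconstrained MDPs (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020), and Zurek and Chen (2026) determine the non-adaptive rate up to constants. Vaswani et al. (2022) settle the case of one constraint up to logarithms. For several constraints, HasanzadeZonuzy et al. (2021) pay an additional factor $S$, and Buckley et al. (2025) pay $d$ or $d^3$.

The closest result in technique is due to Wang (2026), on multi-objective learning. It shows that $\tilde O(\min\{S,\log(em)\}H^3/\epsilon^2)$ samples per pair give near-optimal policies for all convex combinations of $m$ rewards. That paper does not treat constraints. Combining it with a multiplicative-weights dual player (Syed and Schapire, 2007) is a natural route to a *mixture* policy at our rate, and we regard that weaker statement as close to known. This route does not give a stationary policy, because an individual near-optimal Lagrangian policy may be far from feasible.

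Part (b) of our Theorem 2 adapts Wang's chaining argument and variance bound to KL-regularized planning around an arbitrary reference policy. Part (a) uses the absorbing-state construction of Agarwal et al. (2020).

Our outer loop builds on recursive regularization for finding points with small gradient (Allen-Zhu, 2018; Foster et al., 2019), with a norm penalty as in Ekeland (1974). Entropy smoothing of the CMDP dual appears in Ying et al. (2022), and estimating only value increments goes back to variance-reduced value iteration (Sidford et al., 2018). The new step is to update the multiplier and the policy together at shrinking scales, so that each stage has statistical error proportional to its own scale.

## 3 Problem Formulation

### 3.1 CMDP Definition

A CMDP consists of $S$ states, $A$ actions, a transition kernel $P$, an initial distribution $\rho$, a discount $\gamma\in[0,1)$, functions $r,c_1,\dots,c_d$ from state-action pairs to $[0,1]$, and thresholds $b_i\in[0,H]$. Only $P$ is unknown. With $V_f^\pi(\rho)=\mathbb E^\pi\sum_{t\ge0}\gamma^tf(s_t,a_t)$, the problem is

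$$\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_{c_i}^\pi(\rho)\ge b_i\quad\forall i\in[d].\tag{1}$$

We assume that it is feasible and denote its value by $V_r^*(\rho)$.

For a kernel $K$, let $\mu_K^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr_K^\pi(s_t=s,a_t=a)$ be the occupancy measure, and let $\mu_K^\pi(s)$ be its state marginal. We omit the subscript when $K=P$, so $V_f^\pi(\rho)=H\langle\mu^\pi,f\rangle$. The occupancy measures form a convex set, and each is attained by a stationary policy (Altman, 1999, Chapter 3).

For $w\in\mathbb R^S$, let $Kw(s,a)$ and $\mathrm{Var}_K(w)(s,a)$ be the mean and variance of $w$ under $K(\cdot|s,a)$. Viewing $w$ also as a function of $(s,a)$, we have the flow identity

$$H\langle\mu_K^\pi,\,w-\gamma Kw\rangle=\langle\rho,w\rangle.\tag{2}$$

### 3.2 Relaxed & Strict Feasibility Settings

Under **relaxed feasibility**, the output $\hat\pi$ must satisfy

$$V_r^{\hat\pi}(\rho)\ge V_r^*(\rho)-\epsilon,\qquad V_{c_i}^{\hat\pi}(\rho)\ge b_i-\epsilon\quad\forall i.\tag{3}$$

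Under **strict feasibility**, it must satisfy

$$V_r^{\hat\pi}(\rho)\ge V_r^*(\rho)-\epsilon,\qquad V_{c_i}^{\hat\pi}(\rho)\ge b_i\quad\forall i.\tag{4}$$

The Slater constant is $\zeta=\max_\pi\min_i\big(V_{c_i}^\pi(\rho)-b_i\big)\le H$.

### 3.3 Sample Complexity

A learner is *non-adaptive* if it fixes the number of samples from every pair before seeing any of them. This allocation may be random and may depend on the known parts of the CMDP. Our algorithm takes $N$ independent samples from each pair, for a total of $SAN$. Define

$$\Lambda=\log\frac{2SAH^2}{\epsilon},\qquad N_0(\epsilon)=C_0\,\frac{\Gamma H^3}{\epsilon^2}\,\Lambda^6,$$

where $C_0$ is a sufficiently large absolute constant. In our bounds, $\tilde O$ hides only logarithms of $S$, $A$, $H$, $1/\epsilon$ and, under strict feasibility, $1/\zeta$.

## 4 Methodology

### 4.1 Saddle-point Formulation

Let $q_1,\dots,q_m$ be functions from state-action pairs to $[-1,1]$. Write $q_u=\sum_iu_iq_i$ for $u\in\mathbb R^m$, so that $\|q_u\|_\infty\le\|u\|_1$. Let $\Sigma_m$ be the probability simplex. We solve

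$$\mathrm{val}=\max_\pi\min_i\langle\mu^\pi,q_i\rangle=\max_\pi\min_{\lambda\in\Sigma_m}\langle\mu^\pi,q_\lambda\rangle.\tag{5}$$

Problem (1) reduces to (5) by guessing its normalized value $y$ and using the functions $r-y$ and $c_i-b_i/H$.

### 4.2 Solving the saddle-point problem

Fix a temperature $\tau>0$. A *reference policy* is a stationary policy $\nu$ that gives every action positive probability. For a stationary policy $\pi$ and a reward $h$, define

$$D_K(\pi\|\nu)=\tau\sum_s\mu_K^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\nu(\cdot|s)\big),$$

$$\Phi_K(\nu,h)=\max_{\pi\text{ stationary}}\big\{\langle\mu_K^\pi,h\rangle-D_K(\pi\|\nu)\big\}.$$

Again we omit $K$ when $K=P$. As a maximum of affine functions, $\Phi_K(\nu,\cdot)$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. It vanishes at $h=0$.

Lemma 1 in Appendix A shows that there is a unique vector $w$ and reference policy $\nu^+$ with

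$$\tau\log\frac{\nu^+(a|s)}{\nu(a|s)}=h(s,a)+H\big(\gamma Kw(s,a)-w(s)\big).\tag{6}$$

We write $(w,\nu^+)=\mathrm{Plan}(K,\nu,h)$. The policy $\nu^+$ attains $\Phi_K(\nu,h)=\langle\rho,w\rangle$.

Stage $t$ of the algorithm uses two fresh empirical kernels $\hat P_t,\hat P_t'$, the radius $R_t=2^{-t}$ and a small parameter $\kappa$. Its dual and primal updates are

$$\lambda_{t+1}\in\operatorname*{arg\,min}_{\lambda\in\Sigma_m,\ \|\lambda-\lambda_t\|_1\le R_t}\Big\{\Phi_{\hat P_t}(\pi_t,q_{\lambda-\lambda_t})+(10t+8)\kappa\|\lambda-\lambda_t\|_1\Big\},\tag{7}$$

$$(w_t,\pi_{t+1})=\mathrm{Plan}\big(\hat P_t',\pi_t,q_{\lambda_{t+1}-\lambda_t}\big).\tag{8}$$

Update (7) is a convex program, and (8) is the fixed point of a contraction. We assume that both are solved exactly, with ties broken by a fixed rule.

### 4.3 Our approach

One cannot avoid the factor $d$ by evaluating all Lagrangian best responses accurately. For example, let a root state lead uniformly to $d$ absorbing states, with $r=\mathbf 1\{a=1\}$ and $c_i=\mathbf 1\{s=i,\ a\ne1\}$. Multipliers in $\{0,2\}^d$ make action $1$ optimal on any chosen subset of these states. Evaluating all such policies therefore amounts to learning a distribution on $d$ points in total variation.

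Our analysis needs uniform control only of *optimal values*. Four features make this sufficient.

- The **KL regularizer** makes the dual function smooth. Its gradient at $\lambda_t$ is the vector of true values $\langle\mu^{\pi_t},q_i\rangle$ of the stationary policy $\pi_t$.
- **Planning with increments** keeps the statistical error of stage $t$ of order $\kappa R_t$. Earlier errors are absorbed into the reference policy.
- The **increasing $\ell_1$ penalty** confines the next minimizer to a ball of half the radius. After logarithmically many stages, the radius is small enough for values to determine gradients.
- The **second batch** makes the increment in (8) independent of the kernel used to plan for it.

## 5 Algorithm

For $\alpha\in(0,1/4]$ and $p\in(0,1)$, set

$$\tau=\frac{\alpha}{\log(2A)},\quad T=\Big\lceil\log_2\frac{H^2}{\alpha\tau}\Big\rceil,\quad\kappa=\frac\alpha T,\quad L=\Big\lceil\log_2\frac4\kappa\Big\rceil,\quad\theta=\frac{\kappa}{96L},$$

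$$\ell=6\log(2m)\log(4SA)+\log\frac{36SAH}{\theta^2p},\qquad n=\Big\lceil\frac{16H\ell}{\theta^2}\Big\rceil.\tag{9}$$

Note that $T\ge2$, so $\kappa\le\alpha/2$.

> **Algorithm 1: Localized primal-dual planning**
>
> **Input:** $q_1,\dots,q_m$, $\alpha$, $p$, and $2Tn$ samples from each pair.
>
> 1. Split the data into $2T$ batches of $n$ samples per pair. Form their empirical kernels $\hat P_t,\hat P_t'$ for $0\le t<T$.
> 2. Let $\lambda_0=0$, and let $\pi_0$ be the uniform policy.
> 3. For $t=0,\dots,T-1$, apply (7) and then (8).
>
> **Output:** the stationary policy $\pi_T$ and the number $z=\sum_{t<T}\langle\rho,w_t\rangle$.

**Theorem 1 (Guarantees for the localized algorithm).** *With probability at least $1-3Tp$,*

$$z-34\alpha\ \le\ \min_i\langle\mu^{\pi_T},q_i\rangle\ \le\ \mathrm{val}\ \le\ z+9\alpha.$$

The proof is in Appendix A. The last iterate thus solves (5) in the true model, and $z$ estimates the optimal value.

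## 6 Concentration Proofs

Theorem 1 relies on two properties of an empirical kernel.

**Definition 1.** Let $\nu$ be a reference policy and $R>0$.

(a) For $\|h\|_\infty\le R$, a kernel $\hat P$ is *accurate at* $(\nu,h,R)$ if $(w,\nu^+)=\mathrm{Plan}(\hat P,\nu,h)$ satisfies, for every stationary $\pi$,

$$\big|\langle\mu^\pi,h\rangle-D(\pi\|\nu)+D(\pi\|\nu^+)-\langle\rho,w\rangle\big|\le\kappa\big(R+D(\pi\|\nu^+)\big).\tag{10}$$

(b) It is *optimistic at* $(\nu,R)$ if $\Phi_{\hat P}(\nu,q_u)\ge\Phi(\nu,q_u)-\kappa R$ for all $u$ with $\|u\|_1\le R$.

**Theorem 2.** *Fix $\nu$, $R$ and $h$ with $\|h\|_\infty\le R$. Let $\hat P$ be the empirical kernel of $n$ samples per pair, with $n$ as in (9). Each of the following holds with probability at least $1-p$:*

*(a) $\hat P$ is accurate at $(\nu,h,R)$;*

*(b) $\hat P$ is optimistic at $(\nu,R)$.*

*Proof sketch.* Along any policy, the total variance of $w$ is bounded in terms of $R$, the divergence from $\nu^+$, and the estimation error itself. With Bernstein's inequality this gives (a). For (b), we approximate $q_u$ by sparse averages at geometrically finer resolutions. The growth of the covers is offset by the decay of the variances. Appendix B gives the full proof.

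The batch size depends on neither $R$ nor $\nu$, so all stages cost the same number of samples.

## 7 Relaxed Feasibility Bounds

**Theorem 3.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Given $N\ge N_0(\epsilon)$ samples per pair, the procedure of Appendix C returns a stationary policy that satisfies (3) with probability at least $1-\delta$. The total sample complexity is*

$$\tilde O\left(\frac{SA\,\big(\min\{S,\log(d+1)\}+\log(1/\delta)\big)}{(1-\gamma)^3\epsilon^2}\right).$$

*Proof sketch.* We run Algorithm 1 on the same data for a grid of guesses $y$, and keep the largest guess whose estimate $z$ is nearly nonnegative. If $\log(d+1)>S$, the samples suffice to evaluate all policies, and we solve the empirical CMDP directly.

Taking $q_i=c_i-b_i/H$ in Theorem 1 gives $|Hz-\zeta|\le34H\alpha$. Hence $\zeta$ can be estimated to accuracy $\epsilon$ from $\tilde O(H^3\log(2d/\delta)/\epsilon^2)$ samples per pair. The next section shows that such an estimate is unnecessary.

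## 8 Strict Feasibility Bounds

**Theorem 4.** *Let $\zeta>0$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Given $N\ge N_0\big(\epsilon\zeta/(2H)\big)$ samples per pair, the procedure of Appendix D returns a stationary policy that satisfies (4) with probability at least $1-\delta$. It is given neither $\zeta$ nor $\epsilon$. The total sample complexity is*

$$\tilde O\left(\frac{SA\,\big(\min\{S,\log(d+1)\}+\log(1/\delta)\big)}{(1-\gamma)^5\epsilon^2\zeta^2}\right).$$

*Proof sketch.* We raise every threshold by the accuracy $\epsilon_N$ that Theorem 3 guarantees from $N$ samples. This lowers the optimal value by at most $H\epsilon_N/\zeta$, whatever the number of constraints.

| Work | Constraints | Relaxed | Strict | Output |
|---|---|---|---|---|
| Vaswani et al. (2022) | $1$ | $H^3$ | $H^5/\zeta^2$ | mixture |
| HasanzadeZonuzy et al. (2021) | $d$ | $SH^3\log d$ (small $\epsilon$) | – | stationary |
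| Bai et al. (2022) | $d$ | $dH^6/\zeta^2$ | $dH^6/\zeta^2$ | stationary |
| Buckley et al. (2025) | $d$ | $dH^3$ | $d^3H^5/\zeta^2$ | mixture |
| **Theorems 3 and 4** | $d$ | $\Gamma H^3$ | $\Gamma H^5/\zeta^2$ | stationary |
| **Theorem 5 (lower bound)** | $d$ | $\Gamma H^3$ | $\Gamma H^5/\zeta^2$ | any |

*Table 1: Total samples divided by $SA/\epsilon^2$, up to logarithms. Earlier rates are as tabulated by Buckley et al. (2025).*

## 9 Lower Bounds

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $S\ge8$, $A\ge2$, $d\ge2$, $\gamma\ge1/2$, $0<\epsilon\le H/16000$, $0<\zeta\le H/4$ and $0<\delta\le1/8$. Consider a non-adaptive learner that takes at most $Q$ samples in expectation and may return any policy. Suppose it succeeds with probability at least $1-\delta$ on every CMDP with these parameters and Slater constant $\zeta$. Then*

$$Q\ge c\,\frac{\Gamma SAH^3}{\epsilon^2}\ \text{ for objective (3)},\qquad Q\ge c\,\frac{\Gamma SAH^5}{\epsilon^2\zeta^2}\ \text{ for objective (4)}.$$

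*Proof sketch.* One hidden pair exits rarely to $2k$ absorbing states. A family of $2^k$ constraints forces the policy to compensate for the exit distribution in $\ell_1$, so a good policy reveals that distribution. Rare exits with exponentially many test functions also appear in Wang (2026), where the learner answers many reward queries. Here one policy must carry the information. Appendix E gives the full proof.

## 10 Discussion

Theorems 3–5 show that, for non-adaptive learners, requiring a stationary policy costs at most logarithmic factors over allowing arbitrary policies.

We have not optimized the factor $\Lambda^6$. For very small $d$, earlier bounds for mixture policies have fewer logarithms. Theorem 5 concerns non-adaptive allocations only, and makes no claim about the total number of adaptive queries.

## 11 Conclusion

Under non-adaptive sampling, the price of $d$ constraints is $\min\{S,\log(d+1)\}$ in both feasibility settings, up to logarithms in the other parameters. A stationary policy attains this rate without knowledge of the Slater constant. Determining the rates up to absolute constants remains open.

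## A Proofs for the Primal-Dual Algorithm (proof of Theorem 1)

*Proof.* Put $h_t=q_{\lambda_{t+1}-\lambda_t}$ and $z_t=\langle\rho,w_t\rangle$. Then $\|h_t\|_\infty\le R_t$, and $|z_t|\le R_t$ by Lemma 1(i). Define

$$F_t(\lambda)=\Phi(\pi_t,q_{\lambda-\lambda_t}),\qquad\Psi_t(\lambda)=F_t(\lambda)+(10t+8)\kappa\|\lambda-\lambda_t\|_1.$$

Let $B_t$ and $\hat\Psi_t$ be the feasible set and the objective of (7). Let $\lambda_t^\circ$ minimize $\Psi_t$ over $B_t$.

**Step 1: the good event.** The variables $\pi_t,\lambda_t,\lambda_t^\circ$ are independent of $\hat P_t$, and $\pi_t,h_t$ are independent of $\hat P_t'$. Apply Theorem 2 conditionally and take a union bound. With probability at least $1-3Tp$, for every $t<T$:

- $\hat P_t$ is optimistic at $(\pi_t,R_t)$;
- $\hat P_t$ is accurate at $(\pi_t,q_{\lambda_t^\circ-\lambda_t},R_t)$;
- $\hat P_t'$ is accurate at $(\pi_t,h_t,R_t)$.

We work on this event. Taking $\pi=\nu^+$ in (10) shows that accuracy at $(\nu,h,R)$ implies

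$$\Phi_{\hat P}(\nu,h)\le\Phi(\nu,h)+\kappa R.\tag{11}$$

Optimism, the definition of $\lambda_{t+1}$, and (11) then give

$$\Psi_t(\lambda_{t+1})\le\hat\Psi_t(\lambda_{t+1})+\kappa R_t\le\hat\Psi_t(\lambda_t^\circ)+\kappa R_t\le\Psi_t(\lambda_t^\circ)+2\kappa R_t.\tag{12}$$

**Step 2: localization.** We show by induction that, for $1\le t\le T$,

$$F_t(\lambda)\ge-10t\kappa\|\lambda-\lambda_t\|_1-8\kappa R_t\qquad\forall\lambda\in\Sigma_m.\tag{13}$$

Fix $0\le t<T$, and assume (13) if $t\ge1$.

First, $\lambda_t^\circ$ minimizes $\Psi_t$ over all of $\Sigma_m$. For $t=0$ this holds because $B_0=\Sigma_m$. For $t\ge1$ we have $\lambda_t\in B_t$, and (13) gives, for $\lambda\in\Sigma_m\setminus B_t$,

$$\Psi_t(\lambda)\ge8\kappa\big(\|\lambda-\lambda_t\|_1-R_t\big)>0=\Psi_t(\lambda_t).$$

Now fix $\lambda\in\Sigma_m$, and put $x=\|\lambda-\lambda_{t+1}\|_1$ and $g=q_{\lambda-\lambda_{t+1}}$. By (12) and the triangle inequality,

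$$F_t(\lambda)-F_t(\lambda_{t+1})\ge-(10t+8)\kappa x-2\kappa R_t.\tag{14}$$

For every stationary $\pi$, accuracy of $\hat P_t'$ gives

$$\begin{aligned}\langle\mu^\pi,h_t+g\rangle-D(\pi\|\pi_t)&\le z_t+\kappa R_t+\langle\mu^\pi,g\rangle-(1-\kappa)D(\pi\|\pi_{t+1})\\&\le z_t+\kappa R_t+(1-\kappa)F_{t+1}(\lambda)+\kappa x\\&\le z_t+\kappa R_t+F_{t+1}(\lambda)+2\kappa x.\end{aligned}$$

The last line uses $F_{t+1}(\lambda)\ge-x$. The maximum of the left side over $\pi$ is $F_t(\lambda)$. Also, (11) gives $z_t\le F_t(\lambda_{t+1})+\kappa R_t$. Therefore

$$F_{t+1}(\lambda)\ge F_t(\lambda)-F_t(\lambda_{t+1})-2\kappa R_t-2\kappa x\ge-10(t+1)\kappa x-4\kappa R_t,$$

where the second inequality is (14). Since $4R_t=8R_{t+1}$, this is (13) at $t+1$.

**Step 3: no coordinate is far below the weighted average.** Fix $i$ and take $\lambda=(1-R_T)\lambda_T+R_Te_i$, so $\|\lambda-\lambda_T\|_1\le2R_T$. By (13) and Lemma 1(iii),

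$$-(20T\kappa+8\kappa)R_T\le F_T(\lambda)\le R_T\langle\mu^{\pi_T},q_i-q_{\lambda_T}\rangle+\frac{2H^2R_T^2}{\tau}.$$

We have $T\kappa=\alpha$, $\kappa\le\alpha/2$ and $R_T\le\alpha\tau/H^2$. Dividing by $R_T$ gives

$$\langle\mu^{\pi_T},q_i\rangle\ge\langle\mu^{\pi_T},q_{\lambda_T}\rangle-26\alpha.\tag{15}$$

**Step 4: $\pi_T$ is nearly a best response.** Fix a stationary $\pi$. Put

$$D_t=D(\pi\|\pi_t),\qquad\xi_t=\big|\langle\mu^\pi,h_t\rangle-D_t+D_{t+1}-z_t\big|,\qquad Y=\sum_{t<T}\xi_t.$$

We have $D_0\le\tau\log A\le\alpha$ and $D_{t+1}\le D_t+2R_t+\xi_t$. Hence $D_t\le5+Y$ for all $t$. Accuracy gives $\xi_t\le\kappa(R_t+D_{t+1})$, so

$$Y\le2\kappa+\alpha(5+Y)\le\alpha(6+Y).$$

As $\alpha\le1/4$, it follows that $Y\le8\alpha$. Since $\sum_th_t=q_{\lambda_T}$, telescoping yields

$$\big|\langle\mu^\pi,q_{\lambda_T}\rangle-D_0+D_T-z\big|\le8\alpha.$$

For arbitrary $\pi$ this gives $\langle\mu^\pi,q_{\lambda_T}\rangle\le z+9\alpha$, and so $\mathrm{val}\le z+9\alpha$. For $\pi=\pi_T$ we have $D_T=0$, so $\langle\mu^{\pi_T},q_{\lambda_T}\rangle\ge z-8\alpha$. Together with (15), this proves the theorem. ∎

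**Lemma 1 (Regularized planning).** *Let $K$ be a kernel, $\nu$ a reference policy and $\|h\|_\infty\le R$.*

*(i) Equation (6) has a unique solution $(w,\nu^+)$, and $\|w\|_\infty\le R$.*

*(ii) For every kernel $K'$ and stationary $\pi$, with $\mu=\mu_{K'}^\pi$,*

$$\langle\mu,h\rangle-D_{K'}(\pi\|\nu)+D_{K'}(\pi\|\nu^+)-\langle\rho,w\rangle=\gamma H\langle\mu,(K'-K)w\rangle.\tag{16}$$

*In particular, $\Phi_K(\nu,h)=\langle\rho,w\rangle$, and $\nu^+$ attains it.*

*(iii) $\Phi_K(\nu,h)\le\langle\mu_K^\nu,h\rangle+H^2R^2/(2\tau)$.*

*Proof.* (i) The numbers $\nu^+(a|s)$ defined by (6) sum to one at every state exactly when $w$ is a fixed point of

$$(\mathcal Bw)(s)=\frac\tau H\log\sum_a\nu(a|s)\exp\frac{h(s,a)+\gamma H\,Kw(s,a)}{\tau}.$$

This map is monotone, and adding a constant $x$ to $w$ adds $\gamma x$ to $\mathcal Bw$. It is therefore a $\gamma$-contraction in $\|\cdot\|_\infty$. It preserves $[-R,R]^S$ because $R/H+\gamma R=R$.

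(ii) Integrate (6) against $\mu$. The left side becomes $D_{K'}(\pi\|\nu)-D_{K'}(\pi\|\nu^+)$. Applying (2) for $K'$ to the right side gives (16). For the last claim, take $K'=K$.

(iii) Let $V$ be the value function of $\nu$ for reward $h$ under $K$. Put $Q=h+\gamma KV$, so that $\|Q\|_\infty\le HR$. By (2), followed by the inequalities of Pinsker and Jensen,

$$\langle\mu_K^\pi-\mu_K^\nu,h\rangle=\sum_s\mu_K^\pi(s)\big\langle\pi(\cdot|s)-\nu(\cdot|s),Q(s,\cdot)\big\rangle\le HR\sqrt{2D_K(\pi\|\nu)/\tau}.$$

The right side is at most $D_K(\pi\|\nu)+H^2R^2/(2\tau)$. ∎

## B Concentration Proofs (proof of Theorem 2)

We use the following bounds for $n\ge2$ i.i.d. variables in $[-R,R]$ and any $x>0$. With probability at least $1-4e^{-x}$,

$$|\text{sample mean}-\text{mean}|\le2\varsigma\sqrt{x/n}+10Rx/n.\tag{17}$$

Here $\varsigma^2$ may be taken to be the true variance (Bernstein's inequality). It may instead be taken to be the variance of the empirical distribution (Maurer and Pontil, 2009, Theorem 4, applied to both tails).

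We say that $(K,K',w,R)$ satisfies *condition* $\mathsf B(\vartheta)$ if, at every state-action pair,

$$|(K-K')w|\le\vartheta\sqrt{\mathrm{Var}_{K'}(w)/H}+\vartheta^2R/H.$$

*Proof of part (a).* Let $(w,\nu^+)=\mathrm{Plan}(\hat P,\nu,h)$, and let $\mathcal B$ be the associated contraction. For a state $s$ and $x\in[-R,R]$, let $w^{s,x}$ be the fixed point of the map that equals $x$ in coordinate $s$ and agrees with $\mathcal B$ elsewhere. Then:

- $w^{s,x}\in[-R,R]^S$, and it is independent of the samples drawn at $s$;
- $\|w^{s,x}-w^{s,x'}\|_\infty\le|x-x'|$, by contraction;
- $w=w^{s,w(s)}$, by uniqueness.

Put $\iota=\theta^2R/(8H)$. Choose a grid of at most $9H/\theta^2$ points in $[-R,R]$ such that every point of the interval is within $\iota$ of the grid. Apply (17) with the true variance and exponent $\ell$ to every pair $(s,a)$ and every grid point $x$. The total failure probability is at most $36SAH\theta^{-2}e^{-\ell}\le p$. Since $\ell/n\le\theta^2/(16H)$, outside this event

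$$|(\hat P-P)w^{s,x}(s,a)|\le\frac\theta2\sqrt{\frac{\mathrm{Var}_P(w^{s,x})(s,a)}H}+\frac{5\theta^2R}{8H}.$$

Take $x$ within $\iota$ of $w(s)$. Replacing $w^{s,x}$ by $w$ changes the left side by at most $2\iota$ and the standard deviation by at most $\iota$. As $3\iota=3\theta^2R/(8H)$, the tuple $(\hat P,P,w,R)$ satisfies $\mathsf B(\theta)$.

By (16) and Lemma 2 below, the left side of (10) is at most $2\theta\big(2R+D(\pi\|\nu^+)\big)$ for every stationary $\pi$. Since $4\theta\le\kappa$, this proves (a). ∎

*Proof of part (b).* **Covers.** Let $\mathcal N_0=\{0\}$. For $1\le k\le L$, put

$$M_k=\lceil2\cdot4^k\log(4SA)\rceil\le3\cdot4^k\log(4SA),$$

and let $\mathcal N_k$ consist of all averages of $M_k$ elements of $\{\pm Rq_1,\dots,\pm Rq_m\}$, with repetition allowed.

If $\|u\|_1\le R$, then $q_u$ is the mean of a distribution on these $2m$ functions. By Hoeffding's inequality, the average of $M_k$ independent draws is farther than $2^{-k}R$ from $q_u$ in $\|\cdot\|_\infty$ with probability at most $2SA\exp(-M_k4^{-k}/2)\le1/2$. Hence some element of $\mathcal N_k$ is within $2^{-k}R$ of $q_u$. This is Maurey's argument, and the conclusion also holds for $k=0$.

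**Increments.** Write $(w_g,\nu_g)=\mathrm{Plan}(P,\nu,g)$, which does not depend on the data. Subtracting two instances of (6) shows that

$$(w_{g'}-w_g,\ \nu_{g'})=\mathrm{Plan}(P,\nu_g,g'-g).\tag{18}$$

In particular, $\|w_{g'}-w_g\|_\infty\le\|g'-g\|_\infty$.

Put $\varrho_k=3\cdot2^{-k}R$ and $\theta_k=2^k\theta$. Consider all $(g,g')\in\mathcal N_{k-1}\times\mathcal N_k$ with $\|g'-g\|_\infty\le\varrho_k$. Apply (17) to $w_{g'}-w_g$, with the empirical variance and exponent $4^k\ell$. All the tuples $(P,\hat P,w_{g'}-w_g,\varrho_k)$ then satisfy $\mathsf B(\theta_k)$, except with probability at most

$$\sum_{k=1}^L4SA\,(2m)^{2M_k}e^{-4^k\ell}\le\sum_{k=1}^L4SA\Big(\frac{\theta^2p}{36SAH}\Big)^{4^k}\le p.$$

**Chaining.** Work on this event and fix $u$ with $\|u\|_1\le R$. Choose $g_k\in\mathcal N_k$ within $2^{-k}R$ of $q_u$, so that $\|g_k-g_{k-1}\|_\infty\le\varrho_k$. Let $\pi=\nu_{g_L}$ and $\hat\mu=\mu_{\hat P}^\pi$. Define

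$$D_k=D_{\hat P}(\pi\|\nu_{g_k}),\qquad X_k=\gamma H\big\langle\hat\mu,|(\hat P-P)(w_{g_k}-w_{g_{k-1}})|\big\rangle,\qquad Y=\sum_{k=1}^LX_k.$$

By (16) and (18),

$$\big|\langle\hat\mu,g_k-g_{k-1}\rangle-D_{k-1}+D_k-\langle\rho,w_{g_k}-w_{g_{k-1}}\rangle\big|\le X_k.\tag{19}$$

Thus $D_{k-1}\le D_k+2\varrho_k+X_k$. Since $D_L=0$ and $\sum_{j>k}\varrho_j\le\varrho_k$, we get $D_k\le2\varrho_k+Y$.

We have $\theta_L\le8\theta/\kappa\le1/12$, so Lemma 2 applies at every level. It gives $X_k\le2\theta_k(4\varrho_k+Y)$. Summing over $k$,

$$Y\le24L\theta R+4\theta_LY,\qquad\text{and so}\qquad Y\le48L\theta R=\kappa R/2.$$

Now telescope (19), using $g_0=0$, $w_{g_0}=0$ and $\nu_{g_0}=\nu$:

$$\Phi_{\hat P}(\nu,g_L)\ge\langle\hat\mu,g_L\rangle-D_0\ge\langle\rho,w_{g_L}\rangle-Y\ge\Phi(\nu,g_L)-\kappa R/2.$$

Both $\Phi_{\hat P}(\nu,\cdot)$ and $\Phi(\nu,\cdot)$ are $1$-Lipschitz, and $\|g_L-q_u\|_\infty\le\kappa R/4$. This proves (b). ∎

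**Lemma 2 (Self-bounding error).** *Let $\|h\|_\infty\le R$ and $(w,\nu^+)=\mathrm{Plan}(K,\nu,h)$. Suppose $(K,K',w,R)$ satisfies $\mathsf B(\vartheta)$ with $\vartheta\le1/4$. Then for every stationary $\pi$,*

$$X:=\gamma H\big\langle\mu_{K'}^\pi,|(K-K')w|\big\rangle\le2\vartheta\big(2R+D_{K'}(\pi\|\nu^+)\big).$$

*Proof.* Write $\mu=\mu_{K'}^\pi$, $D^-=D_{K'}(\pi\|\nu)$, $D^+=D_{K'}(\pi\|\nu^+)$ and $W=\gamma^2H\langle\mu,\mathrm{Var}_{K'}(w)\rangle$. The inequality $x^2-y^2\le2x(x-y)$ gives, pointwise,

$$\gamma^2\mathrm{Var}_{K'}(w)\le\big(\gamma K'(w^2)-w^2\big)+2w\,(w-\gamma K'w).$$

By (2), the first term has nonpositive integral against $\mu$. By (6), on the support of $\mu$,

$$H(w-\gamma K'w)=h+\tau\log\frac\pi{\nu^+}-\tau\log\frac\pi\nu+\gamma H(K-K')w.$$

The factor $w$ depends only on the state and satisfies $|w|\le R$. We may therefore average over $a\sim\pi(\cdot|s)$ first, which turns each logarithm into a nonnegative KL divergence. This gives

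$$W\le2R\,(R+D^++D^-+X).$$

Identity (16) gives $D^-\le D^++2R+X$. Hence $W\le2R(3R+2D^++2X)$, and the AM–GM inequality yields $\sqrt W\le\frac52R+D^++X$. Finally, $\mathsf B(\vartheta)$ and Jensen's inequality give

$$X\le\vartheta\sqrt W+\vartheta^2R\le\vartheta\big(\tfrac{11}4R+D^++X\big).$$

Rearranging with $\vartheta\le1/4$ proves the claim. ∎

## C Upper Bound under Relaxed Feasibility (proof of Theorem 3)

*Proof.* Put $\alpha=\epsilon/(44H)$ and $J^*=V_r^*(\rho)/H\in[0,1]$.

**Case 1: $\log(d+1)\le S$.** Let $\mathcal Y$ be the set of integer multiples of $\alpha$ in $[0,1]$, so $|\mathcal Y|\le2/\alpha$. For each $y\in\mathcal Y$, run Algorithm 1 on the same data with $p=\alpha\delta/(6T)$ and the $m=d+1$ functions

$$r-y,\quad c_1-b_1/H,\quad\dots,\quad c_d-b_d/H.$$

Call the output $(\pi^y,z^y)$. Return $\pi^{\hat y}$, where $\hat y$ is the largest $y$ with $z^y\ge-9\alpha$. If there is no such $y$, return the uniform policy.

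By a union bound, the conclusion of Theorem 1 holds for all $y\in\mathcal Y$ with probability at least $1-\delta$. Let $y^*$ be the largest grid point not exceeding $J^*$. An optimal policy of (1) shows that $\mathrm{val}\ge0$ for $y^*$, so $z^{y^*}\ge-9\alpha$. Therefore $\hat y\ge y^*\ge J^*-\alpha$.

By Theorem 1, each of the $d+1$ functions for $\hat y$ has normalized value at least $-43\alpha$ under $\pi^{\hat y}$. Multiplying by $H$ gives (3).

It remains to count samples. We have $T,L=O(\Lambda)$ and $\ell=O(\Lambda\Gamma)$. Hence

$$2Tn=O\big(T^3L^2\ell H/\alpha^2\big)=O\big(\Gamma H^3\Lambda^6/\epsilon^2\big),$$

which is at most $N_0(\epsilon)$ when $C_0$ is large enough.

**Case 2: $\log(d+1)>S$.** Let $\hat P$ be the empirical kernel of all $N$ samples. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives, for each pair,

$$\Pr\Big(\mathrm{KL}\big(\hat P(\cdot|s,a)\,\|\,P(\cdot|s,a)\big)>x\Big)\le(N+1)^Se^{-Nx}.$$

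Take $x=\alpha^2/H$. Here $\Gamma=S+\log(1/\delta)$ and $\log(S/x)=O(\Lambda)$. For large $C_0$, the condition $N\ge N_0(\epsilon)$ therefore implies $Nx\ge S\log(N+1)+\log(SA/\delta)$. So with probability at least $1-\delta$, all these divergences are at most $x$.

On this event, the chain rule shows that under any policy the two laws of the first $t$ transitions have divergence at most $tx$. By the inequalities of Pinsker and Jensen, for every policy and every $[0,1]$-valued $f$,

$$|\langle\mu_{\hat P}^\pi-\mu^\pi,f\rangle|\le(1-\gamma)\sum_t\gamma^t\sqrt{tx/2}\le\sqrt{Hx/2}\le\alpha.$$

Return a stationary optimal policy of the empirical CMDP with thresholds $b_i-H\alpha$, or the uniform policy if that problem is infeasible. On the event above, a true optimal policy is feasible for it. The output therefore loses at most $2H\alpha\le\epsilon$ in the reward and in each constraint. ∎

## D Upper Bound under Strict Feasibility (proof of Theorem 4)

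*Proof.* The function $N_0$ is continuous and strictly decreasing on $(0,H]$, and it tends to infinity at $0$. Let $\epsilon_N$ solve $N_0(\epsilon_N)=N$. The procedure applies Theorem 3 with accuracy $\epsilon_N$ and thresholds $b_i+\epsilon_N$. This uses neither $\zeta$ nor $\epsilon$.

The assumption on $N$ gives $\epsilon_N\le\epsilon\zeta/(2H)\le\zeta/2$. Let $\pi^*$ solve (1), and let $\pi_c$ attain the Slater constant. The occupancy measure

$$\Big(1-\frac{\epsilon_N}\zeta\Big)\mu^{\pi^*}+\frac{\epsilon_N}\zeta\,\mu^{\pi_c}$$

satisfies all the raised constraints, and its reward value is at least $V_r^*(\rho)-H\epsilon_N/\zeta$. In particular, the tightened CMDP is feasible and its thresholds lie in $[0,H]$.

By Theorem 3, with probability at least $1-\delta$ the output satisfies $V_{c_i}^{\hat\pi}(\rho)\ge b_i$ for all $i$, and

$$V_r^*(\rho)-V_r^{\hat\pi}(\rho)\le\frac{H\epsilon_N}\zeta+\epsilon_N\le\frac{2H\epsilon_N}\zeta\le\epsilon.\qquad∎$$

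## E Lower Bounds (proof of Theorem 5)

*Proof.* Write $\bar\epsilon=\epsilon/H$ and $\bar\zeta=\zeta/H$. Set $\eta=8000\bar\epsilon$ for objective (3), and $\eta=8000\bar\epsilon\bar\zeta$ for objective (4). In both cases $\eta\le1/2$. Fix an integer $k\ge1$ with $2^k\le d$ and $k\le S/8$.

**Instances.** There is an initial state, a safe state, and $2k$ leaves $(j,\pm)$ for $j\in[k]$. The remaining states, at least $S/2$ of them, are called relays. An instance is indexed by a relay $s^\circ$, an action $a^\circ$ and a vector $\omega\in\{\pm1\}^k$.

- At the initial state, action $1$ leads to $s^\circ$. Every other action leads to the safe state.
- The pair $(s^\circ,a^\circ)$ returns to $s^\circ$ with probability $\gamma$. It moves to $(j,\pm)$ with probability $(1-\gamma)(1\pm\eta\omega_j)/(2k)$.
- Every other pair is a self-loop.

The reward is $1$ on the leaves and $0$ elsewhere. For each $\sigma\in\{\pm1\}^k$ there is a constraint $c_\sigma=\frac12+\phi_\sigma$ with threshold $H/2$. The function $\phi_\sigma$ equals $\bar\zeta/\gamma$ at the safe state, and vanishes at the initial state and the relays. On the leaves,

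$$\phi_\sigma\big((j,e),a\big)=\frac14\Big(\sigma_j\mathbf 1\{e=+,\ a=1\}-\frac1{4k}\sum_l\sigma_l\Big).$$

Thus $c_\sigma$ takes values in $[0,1]$. We repeat constraints to obtain exactly $d$ of them.

The known parts of the CMDP do not depend on $(s^\circ,a^\circ,\omega)$, so neither does the learner's allocation. Fix a relay pair $(s^\circ,a^\circ)$ whose expected number of samples $\bar n$ is at most $2Q/(SA)$.

**Values of a policy.** Fix any policy, and let $u$ be the probability that its first action is $1$. The safe state has occupancy $\gamma(1-u)$.

In the auxiliary model with $\omega=0$, the leaf entered is uniform and independent of the entry time. All leaves therefore have the same occupancy, say $v/(2k)$. Write the occupancy of $((j,+),1)$ in this model as $vx_j/(2k)$, with $x_j\in[0,1]$ and $x_j=0$ if $v=0$. The numbers $u,v,x_j$ are determined by the policy and do not depend on $\omega$.

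Passing to the model $\omega$ multiplies the probability of each trajectory that enters $(j,\pm)$ by $1\pm\eta\omega_j$. Hence the normalized reward is still $v$, and

$$\min_\sigma\langle\mu^\pi,\phi_\sigma\rangle=\bar\zeta(1-u)-\frac v8E,\qquad E=\frac1k\sum_{j=1}^k\Big|x_j(1+\eta\omega_j)-\frac12\Big|.\tag{20}$$

The leaves are reached fastest by always playing $a^\circ$ at $s^\circ$. This gives $v\le uv^*$, where

$$v^*=\gamma\sum_{i\ge1}(1-\gamma)\gamma^{i-1}\gamma^i=\frac{\gamma^2}{1+\gamma}\ge\frac16.$$

The choice $u=1$, $v=v^*$ and $x_j=1/(2(1+\eta\omega_j))$ is attainable and has $E=0$. The optimal normalized reward is therefore $v^*$. The maximum of (20) is $\bar\zeta$, attained at $u=0$, so the Slater constant is exactly $\zeta$.

**Decoding.** A successful policy has $v\ge v^*-\bar\epsilon\ge1/8$ and $1-u\le6\bar\epsilon$. By (20), objective (3) forces

$$E\le64(\bar\epsilon+6\bar\epsilon\bar\zeta)\le160\bar\epsilon,$$

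and objective (4) forces $E\le384\bar\epsilon\bar\zeta$. In both cases $E\le\eta/20$.

Define $\hat\omega_j=+1$ if $x_j\le1/2$, and $\hat\omega_j=-1$ otherwise. If $\hat\omega_j\ne\omega_j$, the $j$-th absolute value in (20) is at least $\eta/2$. A successful policy therefore gives at most $k/10$ wrong coordinates.

**Information.** Let $\omega$ and $\omega'$ differ in one coordinate. The KL divergence between the two laws of the learner's observations is

$$\bar n\,\frac{\eta}{Hk}\log\frac{1+\eta}{1-\eta}\le I:=\frac{4\bar n\eta^2}{Hk}.$$

First take $k=\min\{\lfloor\log_2d\rfloor,\lfloor S/8\rfloor\}$, and let $\omega$ be uniform. By Pinsker's inequality, each coordinate is decoded wrongly with probability at least $\frac12(1-\sqrt{I/2})$. The expected fraction of wrong coordinates is at most $1/10+\delta<1/4$. Hence $I\ge1/2$, and

$$\bar n\ge\frac{Hk}{8\eta^2}\ge\frac{H\min\{S,\log(d+1)\}}{128\,\eta^2}.$$

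Next take $k=1$. A successful policy now determines $\omega$, so the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-I}$. Since $\delta\le1/8$, this implies $I\ge\frac13\log(1/\delta)$, and

$$\bar n\ge\frac{H\log(1/\delta)}{12\,\eta^2}.$$

In each construction $Q\ge SA\,\bar n/2$. Taking the larger of the two bounds gives $Q\ge\Gamma SAH/(512\eta^2)$. Substituting the two values of $\eta$ proves the theorem. ∎
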